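\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mr}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{The Sharp Linear Rate of FISTA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study FISTA with a constant momentum coefficient and a step size $s\le 1/L$ on composite problems whose smooth part is $\mu$-strongly convex and $L$-smooth. Li, Shi and Yuan proved that the objective gap and the squared proximal subgradient norm decay like $(1+\frac14\sqrt{\mu s})^{-k}$. For the same iteration under the same assumptions, we replace $\frac14$ by $\frac43$ and show that no larger constant is possible. More precisely, the worst-case factor per iteration is
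\[
1-\tfrac43(\mu s)^{1/2}-\tfrac{4}{9\sqrt3}(\mu s)^{3/4}-\Theta\big((\mu s)^{7/8}\big).
\]
The constant $\frac43$ was known for smooth problems, and the expansion of the exact factor beyond it is new even there. For every momentum coefficient, we characterize the worst-case factor through self-similar orbits. We compute it in closed form, for every condition number, up to an explicit and sharp threshold on the momentum. The threshold shows that a nonsmooth term can make the method strictly slower than it is on any smooth problem. The upper bounds come from a Lyapunov function with memory that treats the two parts of the objective separately.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many linear inverse problems, image deblurring among them, are solved by minimizing a least-squares term plus an $\ell_1$ penalty. When the measurement matrix has full column rank, this is an instance of
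\[
\min_{x\in\mr^d}\ \Phi(x):=f(x)+g(x),
\]
where $f$ is $\mu$-strongly convex and $L$-smooth and $g$ is convex. A standard solver is FISTA with a constant momentum coefficient $\beta\in[0,1)$:
\begin{equation}\label{eq:fista}
y_k=x_k+\beta(x_k-x_{k-1}),\qquad x_{k+1}=y_k-sG_s(y_k),\qquad x_{-1}=x_0 .
\end{equation}
Here $0<s\le1/L$ and $G_s$ is the proximal subgradient operator of Definition~\ref{def:basic}. We write $x^\star$ for the minimizer, $\Phi^\star=\Phi(x^\star)$ and $q=\mu s$. For $\beta=1/(1+2\sqrt q)$, Li, Shi and Yuan \cite[Theorem 5.1]{LSY} proved
\begin{equation}\label{eq:lsy}
\Phi(x_k)-\Phi^\star\le\frac{C_0}{(1+\frac14\sqrt q)^k},\qquad
\|G_s(y_k)\|^2\le\frac{2C_0}{s(1-sL)(1+\frac14\sqrt q)^k},
\end{equation}
where $C_0=\Phi(x_0)-\Phi^\star+\mu\|x_0-x^\star\|^2$ and the second bound requires $s<1/L$.

We ask for the best factor that a theorem of this form can have. Since $C_0$ lies between one and three times the initial gap, the relevant quantities are
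\begin{equation}\label{eq:worst}
V_k=\sup\frac{\Phi(x_k)-\Phi^\star}{\Phi(x_0)-\Phi^\star},\qquad
V_k'=\sup\frac{s\|G_s(y_k)\|^2}{\Phi(x_0)-\Phi^\star}.
\end{equation}
The suprema run over all dimensions, all $f$ and $g$, and all $x_0\ne x^\star$, with $\mu,L,s,\beta$ fixed. We will see that $V_k^{1/k}$ and $(V_k')^{1/k}$ have a common limit $R$, the \emph{worst-case factor} of FISTA.

\paragraph{A numerical illustration}
Take $L/\mu=10$, $s=1/L$ and Nesterov's coefficient $\beta_0=(1-\sqrt q)/(1+\sqrt q)$. The classical analysis \cite[Theorem 10.42]{Beck} gives $R\le1-\sqrt q\approx0.684$. A smooth example of Pokutta and Stellato \cite{PS} gives $R\ge0.5644$. These facts leave open whether a nonsmooth term can push the factor up to the classical bound. Theorem~\ref{thm:upper} below gives $R\le0.57$.

\subsection{Main contributions}

\paragraph{Faster linear convergence of FISTA}
For every $\beta$ and $s\le1/L$ we prove nonasymptotic bounds whose factor is determined by an explicit polynomial inequality (Theorem~\ref{thm:upper}). For $\beta=1/(1+2\sqrt q)$ they imply
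\[
\Phi(x_k)-\Phi^\star\le\frac{54\,(\Phi(x_0)-\Phi^\star)}{(1+\frac43\sqrt{q})^k},\qquad
\|G_s(y_k)\|^2\le\frac{200\,(\Phi(x_0)-\Phi^\star)}{s(1-q)^2(1+\frac43\sqrt{q})^k}.
\]
The numerical prefactors are larger than in \eqref{eq:lsy}. In return, the rate constant is multiplied by $16/3$, and the second bound covers $s=1/L$.

\paragraph{The exact rate of FISTA}
For all parameters, $R$ is the largest factor of a self-similar orbit (Theorem~\ref{thm:exact}). There is an explicit threshold $\beta_c<\beta_0$ such that
\[
R=\frac14\Big((1-q)(1+\beta)+\sqrt{(1-q)^2(1+\beta)^2-4(1-q)\beta}\Big)^2\qquad\text{for }0\le\beta\le\beta_c ,
\]
whereas $R$ is strictly larger than this expression for $\beta_c<\beta<\beta_0$ (Theorem~\ref{thm:closed}). At $\beta=\beta_c$ we have $R\le1/(1+\sqrt{2q})$.

\paragraph{The rate on ill-conditioned problems}
For $\beta=1/(1+\theta\sqrt q)$ with $0<\theta<3/\sqrt2$, we prove that, as $q\to0$,
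\[
R=1-\frac{2\theta}{3}\,q^{1/2}-\frac29\sqrt{\frac{2\theta(9-2\theta^2)}{3}}\;q^{3/4}-\Theta(q^{7/8})
\]
(Theorem~\ref{thm:expansion}). The case $\theta=2$ shows that $\frac43$ is the best constant that can replace $\frac14$ in \eqref{eq:lsy}. If the momentum may be tuned, the best constant is $\sqrt2$ (Corollary~\ref{cor:best}).

\subsection{Related works and organization}

FISTA was introduced by Beck and Teboulle \cite{BT} as a proximal version of Nesterov's method \cite{Nes}. For \eqref{eq:fista} with the standard momentum on composite problems, the best factor we know of in the literature is $1-\sqrt q$; see \cite{Beck,BA}.

More is known when $g=0$. Lessard, Recht and Packard \cite{LRP} improved the classical factor numerically, using weighted versions of the multipliers of Zames and Falb \cite{ZF}. Gannot \cite{Gan} obtained $1-\frac43\sqrt q+o(\sqrt q)$ from a frequency-domain inequality. The closest work to ours is by Pokutta and Stellato \cite{PS}. For $g=0$, $s=1/L$ and $\beta=\beta_0$, they characterize the exact factor through mixtures of planar spirals, show that it has no general formula by radicals, and prove that it equals $1-\frac43\sqrt q+o(\sqrt q)$.

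We take several ideas from this literature. The weighted inequality and the frequency-domain test come from \cite{LRP,Gan}. For $g=0$ our test is of Gannot's type, and we claim no novelty for Step 1 of the proof of Theorem~\ref{thm:expansion} in that case. Self-similar trajectories, spiral mixtures interpolated by a support function, and the role of inequalities with a long lag appear in \cite{PS}. We also use convex interpolation \cite{THG}, storage functions in the sense of Willems \cite{Wil}, and the classical resolvent argument for eigenvectors in cones \cite{Bon}. What is new is the sharp analysis with a nonsmooth term and general momentum, the threshold $\beta_c$, and the expansion of the exact factor beyond order $\sqrt q$.

The constants $2\theta/3$ and $\sqrt2$ are familiar from the heavy-ball differential equation \cite{ADR,PT}. The constant $\sqrt2$ has been reached by a retuned Nesterov method on smooth problems \cite{DSZ} and by modified schemes on composite problems \cite{ADR,Ush}. A different algorithm, Prox-ITEM \cite{UTDT}, attains the optimal factor $(1-\mu^{1/2}L^{-1/2})^2$. Our results concern the iteration \eqref{eq:fista} itself. They show that, on ill-conditioned problems, no constant momentum lets it match that factor.

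Section~\ref{sec:prelim} fixes the notation and normalizes the iteration. Section~\ref{sec:ineq} proves two inequalities, from which Section~\ref{sec:upper} derives the convergence bounds. Section~\ref{sec:exact} identifies the exact factor, and Section~\ref{sec:expansion} expands it for small $q$. Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We use the function classes and operators of \cite{LSY}.

\begin{defn}\label{def:basic}
$\mathcal F^0(\mr^d)$ is the class of real-valued convex functions on $\mr^d$. A function is $L$-smooth if its gradient is $L$-Lipschitz, and $\mathcal S^1_{\mu,L}(\mr^d)$ is the class of $\mu$-strongly convex $L$-smooth functions. For a smooth $f$ and $g\in\mathcal F^0(\mr^d)$, put
\[
P_s(x)=\mathop{\arg\min}_{y}\Big\{g(y)+\frac1{2s}\|y-x+s\nabla f(x)\|^2\Big\},\qquad G_s(x)=\frac{x-P_s(x)}{s}.
\]
\end{defn}

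We need two standard facts.

\begin{lemma}[{\cite[Theorem 2.1.5]{Nes}}]\label{lem:smooth}
A differentiable convex function $\tilde f$ is $\ell$-smooth if and only if either of the following inequalities holds for all $x,y$:
\[
\frac1{2\ell}\|\nabla\tilde f(x)-\nabla\tilde f(y)\|^2\le\tilde f(x)-\tilde f(y)-\ip{\nabla\tilde f(y)}{x-y}\le\frac\ell2\|x-y\|^2 .
\]
\end{lemma}

\begin{lemma}[{\cite[Lemma 2.3]{BT}}]\label{lem:bt}
If $f$ is convex and $(1/s)$-smooth and $g\in\mathcal F^0(\mr^d)$, then $\Phi=f+g$ satisfies, for all $x,y$,
\[
\Phi(P_s(y))\le\Phi(x)+\ip{G_s(y)}{y-x}-\frac s2\|G_s(y)\|^2 .
\]
\end{lemma}

Throughout, $f\in\mathcal S^1_{\mu,L}(\mr^d)$, $g\in\mathcal F^0(\mr^d)$, $0<\mu<L$, $0<s\le1/L$ and $0\le\beta<1$. Set
\[
q=\mu s,\quad \ell=\frac{s(L-\mu)}{1-q}\in(0,1],\quad a=(1-q)(1+\beta),\quad b=(1-q)\beta,\quad D(z)=1-\frac az+\frac b{z^2}.
\]
Let $z_1,z_2$ be the roots of $z^2-az+b$, with $|z_1|\ge|z_2|$. Since $(1-z_1)(1-z_2)=1-a+b=q$, we have $|z_1|\ge1-\sqrt q$. For $\beta>\beta_0$ the roots are not real and $|z_1|^2=b$. For $\beta\le\beta_0$ they satisfy $0\le z_2\le z_1\le1-q$. As $\beta$ increases from $0$ to $\beta_0$, the numbers $1-z_1$ and $1-z_2$ keep their product while their sum decreases. Hence $z_1$ decreases and $z_2/z_1$ increases from $0$ to $1$.

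Next we normalize the iteration. Translate so that $x^\star=0$, and define
\begin{align*}
\tilde f(y)&=\frac{s}{1-q}\Big(f(y)-f(0)-\ip{\nabla f(0)}{y}-\frac\mu2\|y\|^2\Big),\\
\psi(p)&=\frac{s}{(1-q)^2}\Big(g((1-q)p)-g(0)+\ip{\nabla f(0)}{(1-q)p}\Big).
\end{align*}
Both functions are convex and nonnegative and vanish at $0$; for $\psi$ this uses $-\nabla f(0)\in\partial g(0)$. Moreover $\tilde f$ is $\ell$-smooth. Put $p_k=x_{k+1}/(1-q)$ and $\sigma_k=\nabla\tilde f(y_k)$. Then $y_k$ satisfies the first relation below, and we define $u_k$ and $r_k$ by the other two:
\begin{equation}\label{eq:linear}
y_k=ap_{k-1}-bp_{k-2},\qquad u_k=y_k-\sigma_k-p_k,\qquad r_k=y_k-\sigma_k/\ell .
\end{equation}
The proximal step says exactly that $u_k\in\partial\psi(p_k)$. In other words, $p_k$ is the proximal gradient step of size one for $\tilde f+\psi$ from $y_k$. The objective gap becomes
\begin{equation}\label{eq:gap}
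\Delta_k:=\frac{s\,(\Phi(x_k)-\Phi^\star)}{(1-q)^2}=\psi(p_{k-1})+\frac{\tilde f(x_k)}{1-q}+\frac q2\|p_{k-1}\|^2 .
\end{equation}

\begin{defn}\label{def:orbit}
An \emph{orbit} consists of vectors $(p_k)_{k\ge-2}$, $(\sigma_k)_{k\ge0}$ in a real Hilbert space and numbers $(\psi_k)_{k\ge0}$, $(\phi_k)_{k\ge0}$ such that, with the notation \eqref{eq:linear},
\begin{equation}\label{eq:interp}
\psi_i\ge\psi_j+\ip{u_j}{p_i-p_j},\qquad \phi_i\ge\phi_j+\ip{\sigma_j}{r_i-r_j}
\end{equation}
for all $i,j\in\{\star,0,1,\dots\}$. Every quantity with index $\star$ is zero. A nonzero orbit is \emph{self-similar with factor $\lambda>0$} if raising all indices by one multiplies the numbers $\psi_k,\phi_k$, and all inner products among the $p_k$ and $\sigma_k$, by $\lambda$.
\end{defn}

The inequalities involving $\star$ give $0\le\psi_k\le\ip{u_k}{p_k}$ and $0\le\phi_k\le\ip{\sigma_k}{r_k}$. Thus $\|\sigma_k\|^2\le\ell\ip{\sigma_k}{y_k}$ and $\|p_k\|^2\le\ip{y_k-\sigma_k}{p_k}$, and so
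\begin{equation}\label{eq:nonexp}
\|\sigma_k\|\le\|y_k\|,\qquad \|p_k\|\le\|y_k-\sigma_k\|\le\|y_k\|\qquad(k\ge0).
\end{equation}
The next lemma is convex interpolation \cite{THG} in this notation.

\begin{lemma}\label{lem:realize}
Every run of FISTA gives an orbit with $p_{-2}=p_{-1}$, where $\psi_k=\psi(p_k)$ and $\phi_k=\tilde f(y_k)-\|\sigma_k\|^2/(2\ell)$. Conversely, take a bounded orbit with $p_{-2}=p_{-1}$. For every $N$ there is a finite-dimensional problem with $x^\star=0$ on which FISTA produces $x_{k+1}=(1-q)p_k$ for $-1\le k\le N$. Its initial gap is bounded independently of $N$.
\end{lemma}

\begin{proof}
The first family in \eqref{eq:interp} is the subgradient inequality for $\psi$. The second is the left inequality of Lemma~\ref{lem:smooth}, rearranged.

For the converse, work in the span of the vectors of index at most $N$. With $j$ ranging over $\{\star,0,\dots,N\}$, put
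\[
\psi(p)=\max_j\{\psi_j+\ip{u_j}{p-p_j}\},\qquad \phi(r)=\max_j\{\phi_j+\ip{\sigma_j}{r-r_j}\}.
\]
By \eqref{eq:interp}, $u_j\in\partial\psi(p_j)$ and $\ell(y_j-r_j)=\sigma_j\in\partial\phi(r_j)$. So the Moreau envelope $\tilde f(y)=\min_r\{\phi(r)+\frac\ell2\|y-r\|^2\}$, which is convex and $\ell$-smooth, has $\nabla\tilde f(y_j)=\sigma_j$. Both $\psi$ and $\tilde f$ have minimum value $0$ at the origin. Take
\[
f=\frac\mu2\|\cdot\|^2+\frac{1-q}{s}\tilde f,\qquad g=\frac{(1-q)^2}{s}\,\psi\Big(\frac{\cdot}{1-q}\Big).
\]
The iterates are as claimed, by induction. The initial gap \eqref{eq:gap} is bounded independently of $N$ because the orbit is bounded.
\end{proof}

\section{Two inequalities for composite optimization}\label{sec:ineq}

Lemma~\ref{lem:bt} and its strongly convex version in \cite{LSY} see only the sum $u_k+\sigma_k$. Our first inequality keeps the two terms apart.

\begin{lemma}\label{lem:pivot}
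For every orbit, every $\lambda\in[0,1]$ and every $k\ge1$,
\begin{equation}\label{eq:pivot}
\psi_k+\phi_k-\lambda(\psi_{k-1}+\phi_{k-1})\le S_k:=\ip{u_k}{p_k-\lambda p_{k-1}}+\ip{\sigma_k}{r_k-\lambda r_{k-1}} .
\end{equation}
\end{lemma}

\begin{proof}
In both families \eqref{eq:interp} take $j=k$, and add the cases $i=k-1$ and $i=\star$ with weights $\lambda$ and $1-\lambda$.
\end{proof}

The second inequality bounds weighted sums of such right-hand sides. A real Laurent polynomial $M(z)=\sum_jm_jz^j$ acts on sequences by $(Mv)_k=\sum_jm_jv_{k+j}$. Define
\[
S_k^M=\ip{u_k}{(Mp)_k}+\ip{\sigma_k}{(Mr)_k},\qquad F^M_\ell=4\re M\,\re(M\overline D)-\ell\,|MD|^2 .
\]

\begin{lemma}\label{lem:parseval}
Let $\lambda=\rho^2$ with $0<\rho<1$, and suppose that $\re M>0$ on $|z|=\rho$. Let $(p_k,\sigma_k)_{k\in\mathbb Z}$ be arbitrary vectors with $\sum_k\rho^{-k}(\|p_k\|+\|\sigma_k\|)<\infty$, and define $y_k,u_k,r_k$ by \eqref{eq:linear}. Then
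\[
\sum_{k\in\mathbb Z}\lambda^{-k}S_k^M\le-\Big(\min_{|z|=\rho}\frac{F^M_\ell}{4\re M}\Big)\sum_{k\in\mathbb Z}\lambda^{-k}\|p_k\|^2 .
\]
\end{lemma}

\begin{proof}
For $z=\rho e^{i\omega}$ write $\hat v=\sum_kv_kz^{-k}$. The transform of $Mv$ is $M\hat v$. By \eqref{eq:linear}, the transforms of $u+\sigma$ and $r-p$ are $-D\hat p$ and $-D\hat p-\hat\sigma/\ell$. Since $S^M_k=\ip{u_k+\sigma_k}{(Mp)_k}+\ip{\sigma_k}{(M(r-p))_k}$, Parseval's identity bounds the left-hand side by
\[
\frac1{2\pi}\int_{-\pi}^{\pi}\Big(-\re(M\overline D)\|\hat p\|^2+|MD|\,\|\hat\sigma\|\,\|\hat p\|-\frac{\re M}{\ell}\|\hat\sigma\|^2\Big)d\omega .
\]
The maximum of the integrand over $\|\hat\sigma\|$ is $-F_\ell^M\|\hat p\|^2/(4\re M)$. Apply Parseval's identity once more.
\end{proof}

\section{Faster linear convergence of FISTA}\label{sec:upper}

From now on $\lambda=\rho^2$, $z=\rho e^{i\omega}$ and $t=1-\cos\omega\in[0,2]$. The quantity $S_k$ in \eqref{eq:pivot} corresponds to $M=1-\lambda/z$, which equals $1-\bar z$ on the circle. For this multiplier we drop the superscript:
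\[
F_\ell=4\re(1-z)\re W-\ell|W|^2,\qquad W=(1-z)D(z).
\]

\begin{defn}
A number $\lambda\in(|z_1|^2,1)$ is \emph{admissible} if $F_\ell\ge0$ on $|z|=\sqrt\lambda$. The infimum of the admissible numbers is denoted by $\bar\lambda$.
\end{defn}

Admissibility is a polynomial inequality in $t$ of degree at most three. Indeed, $W=-z+(1+a)-(a+b)/z+b/z^2$, so
\begin{equation}\label{eq:H}
\re W=H_0+H_1t+H_2t^2,\quad H_0=(1-\rho)D(\rho),\quad H_1=\rho+\frac{a+b}{\rho}-\frac{4b}{\lambda},\quad H_2=\frac{2b}{\lambda}.
\end{equation}
Next put $J=2\re W-|D|^2=|1-z|^2-|(a-\lambda)/z-b/z^2|^2$. Expanding the squares and using $|1-z|^2=2\re(1-z)-(1-\lambda)$, we get
\begin{align}
J&=D(\rho)\big(2(1-\rho)-D(\rho)\big)+\frac{2t}{\rho^3}\big(\lambda^2-b(a-\lambda)\big),\label{eq:J}\\
F_\ell\ge F_1&=2\re(1-z)\,J+(1-\lambda)|D|^2=|1-z|^2J+2(1-\lambda)\re W .\label{eq:F1}
\end{align}
In the example of Section~\ref{sec:intro}, $\lambda=0.57$ gives $F_1\approx0.00213-0.0890\,t+1.074\,t^2$, which has no real root.

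\begin{lemma}\label{lem:simple}
A number $\lambda\in(|z_1|^2,1)$ is admissible if $D(\rho)\le2(1-\rho)$ and $\lambda^2\ge b(a-\lambda)$. In particular, $1-q$ is admissible.
\end{lemma}

\begin{proof}
Since $\rho>|z_1|$, we have $D(\rho)>0$. So $J\ge0$ by \eqref{eq:J}, and $F_\ell\ge0$ by \eqref{eq:F1}. For $\lambda=1-q$ we have $\lambda>|z_1|^2$, $D(\rho)=(1+\beta)(1-\rho)$ and $b(a-\lambda)=\beta^2\lambda^2$.
\end{proof}

We now construct the Lyapunov function. Extend a run of FISTA to the past as if it had been at rest, by setting $p_k=x_0/(1-q)$ and $\sigma_k=\sigma_0$ for $k\le-1$. Use \eqref{eq:linear} and the formula for $S_k$ for all integers $k$. Then $y_k=x_0$ and $r_k=r_0$ for $k\le0$. With $\psi_{-1}=\psi(p_{-1})$ and $\phi_{-1}=\phi_0$, define
\begin{equation}\label{eq:lyap}
\mathcal E(k)=\underbrace{\psi_k+\phi_k}_{\mathcal E_{\mathbf{pot}}(k)}+\underbrace{\Big(-\sum_{j\le k}\lambda^{k-j}S_j\Big)}_{\mathcal E_{\mathbf{mem}}(k)},\qquad k\ge-1 .
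\end{equation}

\begin{theorem}\label{thm:upper}
Let $f\in\mathcal S^1_{\mu,L}(\mr^d)$, $g\in\mathcal F^0(\mr^d)$, $0<s\le1/L$ and $0\le\beta<1$. For every $\lambda\in[\bar\lambda,1)$ and $k\ge0$, the iterates of FISTA satisfy
\begin{align}
\Phi(x_k)-\Phi^\star&\le5\Big(\frac1\lambda+\frac{q}{(1-\sqrt\lambda)^2}\Big)\lambda^k\,\big(\Phi(x_0)-\Phi^\star\big),\label{eq:obj}\\
\|G_s(y_k)\|^2&\le\frac{200}{s(1-q)^2}\,\lambda^k\,\big(\Phi(x_0)-\Phi^\star\big).\label{eq:grad}
\end{align}
\end{theorem}

\begin{proof}
The case $k=0$ of \eqref{eq:obj} is trivial. In all other cases the right-hand sides are continuous and nondecreasing in $\lambda$. By Lemma~\ref{lem:simple}, it therefore suffices to treat an admissible $\lambda\le1-q$. Then $q/2\le1-\rho\le\sqrt q$. We proceed in three steps.

\medskip\noindent\textbf{(1)} \emph{The Lyapunov function decays.}
The proof of \eqref{eq:pivot} also works for $k=0$, since $u_0\in\partial\psi(p_0)$ and $(r_{-1},\phi_{-1})=(r_0,\phi_0)$. Hence $\mathcal E(k)\le\lambda\mathcal E(k-1)$ for $k\ge0$.

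Write $p=p_{-1}$. For $j\le-1$ we have $u_j=-qp-\sigma_0$ and $S_j=(1-\lambda)(\ip{u_j}{p}+\ip{\sigma_0}{r_0})$. Summing the geometric series,
\[
\mathcal E(-1)=\psi(p)+\tilde f(x_0)+\frac{\|\sigma_0\|^2}{2\ell}+q\ip{\sigma_0}{p}+q\|p\|^2 .
\]
Now use $\|\sigma_0\|^2\le2\ell\tilde f(x_0)$ and $\ip{\sigma_0}{p}\le\|\sigma_0\|^2+\frac14\|p\|^2$. Comparing with \eqref{eq:gap},
\[
\mathcal E(-1)\le\psi(p)+2(1+q)\tilde f(x_0)+\tfrac54q\|p\|^2\le\tfrac52\Delta_0=:E .
\]
Thus $\mathcal E(k-1)\le\lambda^kE$ for all $k\ge0$.

\medskip\noindent\textbf{(2)} \emph{The memory term controls the iterates.}
Fix $k\ge-1$ and two vectors $u,\sigma$. Keep $(p_j,\sigma_j)$ for $j\le k$ and replace the future as follows. At index $k+1$ use the pair $(y_{k+1}-u-\sigma,\ \sigma)$. For $j\ge k+2$ use $p_j=ap_{j-1}-bp_{j-2}$ and $\sigma_j=0$, so that $u_j=0$ and $S_j=0$.

The new sequence meets the summability condition of Lemma~\ref{lem:parseval}, because it is bounded in the past and $|z_1|<\rho<1$. So it satisfies $\sum_j\lambda^{-j}S_j\le0$, which reads
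\[
\lambda\,\mathcal E_{\mathbf{mem}}(k)\ge\ip{u}{y_{k+1}-\lambda p_k-u-\sigma}+\ip{\sigma}{y_{k+1}-\lambda r_k-\sigma/\ell}.
\]
First choose $\sigma=0$ and $u=\frac12(y_{k+1}-\lambda p_k)$. Then choose $\sigma=-u=\frac{\ell\lambda}2(p_k-r_k)$. We obtain
\begin{equation}\label{eq:coercive}
\|y_{k+1}-\lambda p_k\|^2\le4\lambda\,\mathcal E_{\mathbf{mem}}(k),\qquad \ell\lambda\|p_k-r_k\|^2\le4\,\mathcal E_{\mathbf{mem}}(k).
\end{equation}
In particular, both parts of $\mathcal E(k)$ are nonnegative. The right inequality of Lemma~\ref{lem:smooth} at $y_k$ says that $\tilde f(x)\le\phi_k+\frac\ell2\|x-r_k\|^2$ for all $x$. Therefore
\begin{equation}\label{eq:value}
\tilde f(p_k)+\psi(p_k)\le\frac2\lambda\,\mathcal E(k).
\end{equation}

\medskip\noindent\textbf{(3)} \emph{The two bounds.}
By \eqref{eq:nonexp} and \eqref{eq:coercive},
\begin{equation}\label{eq:recursion}
\|p_k\|\le\|y_k\|\le\lambda\|p_{k-1}\|+2\rho\sqrt{\mathcal E(k-1)} .
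\end{equation}
Also $\|p_{-1}\|\le\sqrt{2\Delta_0/q}\le2\sqrt E/(1-\rho)$. Induction gives
\begin{equation}\label{eq:dist}
\|p_{k-1}\|\le\frac{2\rho^k\sqrt E}{1-\rho}\qquad(k\ge0).
\end{equation}
By convexity, $\tilde f(x_k)\le(1-q)\tilde f(p_{k-1})$. Inserting this, \eqref{eq:value} and \eqref{eq:dist} into \eqref{eq:gap} proves \eqref{eq:obj}.

For \eqref{eq:grad}, apply Lemma~\ref{lem:bt} to $\tilde f+\psi$ with step size one, $y=y_k$ and $x=\lambda p_{k-1}$. By convexity and \eqref{eq:value}, $(\tilde f+\psi)(x)\le2\mathcal E(k-1)$. With \eqref{eq:coercive} we get
\[
\tfrac12\|y_k-p_k\|^2\le2\mathcal E(k-1)+2\sqrt{\mathcal E(k-1)}\,\|y_k-p_k\| ,
\]
so $\|y_k-p_k\|\le(2+2\sqrt2)\rho^k\sqrt E$. By \eqref{eq:dist} and $1-\rho\ge q/2$, we also have $q\|p_k\|\le4\rho^k\sqrt E$. Since $sG_s(y_k)=y_k-p_k+qp_k$ and $\frac52(6+2\sqrt2)^2<200$, the bound \eqref{eq:grad} follows.
\end{proof}

For the momentum coefficient of \cite{LSY}, the theorem takes the following form.

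\begin{corollary}\label{cor:43}
If $\beta=1/(1+2\sqrt{\mu s})$ and $0<s\le1/L$, then for all $k\ge0$,
\[
\Phi(x_k)-\Phi^\star\le\frac{54\,(\Phi(x_0)-\Phi^\star)}{(1+\frac43\sqrt{\mu s})^k},\qquad
\|G_s(y_k)\|^2\le\frac{200\,(\Phi(x_0)-\Phi^\star)}{s(1-\mu s)^2(1+\frac43\sqrt{\mu s})^k}.
\]
\end{corollary}

\begin{proof}
Let $\eps=\sqrt q$ and $\lambda=1/(1+\frac43\eps)$. We claim that $\lambda\ge\bar\lambda$. This is clear if $\lambda\ge1-q$, so assume $\lambda<1-q$. We check the conditions of Lemma~\ref{lem:simple}.

Here $b=(1-\eps^2)/(1+2\eps)$ and $a=(2+2\eps)b$. The inequality $(1+\frac23\eps)(1+\frac43\eps)(1-\eps^2)\le1+2\eps$ shows that $\lambda\ge(1+\frac23\eps)b$. Since $\beta>\beta_0$, this gives $\lambda>b=|z_1|^2$. It also gives $\lambda^2+b\lambda\ge(2+2\eps)b^2=ab$. Next, $D$ increases on $[2b/a,\infty)$, and $\rho\ge1/(1+\eps)=2b/a$. Hence
\[
D(\rho)\le D(\sqrt{1-q})\le2(1-\sqrt{1-q})\le2(1-\rho),
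\]
and the claim is proved.

Finally, $1-\rho$ is a concave function of $\eps\in[0,1]$, so $1-\rho\ge(1-\sqrt{3/7})\eps$. The prefactor in \eqref{eq:obj} is thus at most $5(7/3+8.4)<54$.
\end{proof}

\section{The exact rate of FISTA}\label{sec:exact}

We first show that the worst case in \eqref{eq:worst} is governed by self-similar orbits.

\begin{theorem}\label{thm:exact}
The sequences $V_k^{1/k}$ and $(V_k')^{1/k}$ converge to a common limit $R\in[|z_1|^2,\bar\lambda]$, and $R$ is the largest factor of a self-similar orbit. Moreover, $\min\{V_k,V_k'\}\ge cR^k$ for some $c>0$ independent of $k$.
\end{theorem}

\begin{proof}
\textbf{(1)} \emph{A largest factor exists.}
Record an orbit by the array $\Gamma$ of its numbers $\psi_k,\phi_k$ and of all inner products among the $p_k$ and $\sigma_k$. Such arrays are characterized by positive semidefiniteness and the linear inequalities \eqref{eq:interp}. So they form a convex cone $\mathcal K$ that is closed under entrywise convergence. Raising all indices by one is a continuous linear map $T:\mathcal K\to\mathcal K$.

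Put $\nu(\Gamma)=\|p_{-1}\|^2+\|p_{-2}\|^2$. By \eqref{eq:nonexp} and the inequalities preceding it, each entry of $\Gamma$ is bounded by $\nu(\Gamma)$ times a constant depending only on the position of the entry. Hence $\mathcal K_1=\{\Gamma\in\mathcal K:\nu(\Gamma)=1\}$ is sequentially compact. The numbers $m_n=\max_{\mathcal K_1}\nu(T^n\Gamma)$ are submultiplicative, so $\Lambda=\lim m_n^{1/n}$ exists. Every self-similar orbit has factor at most $\Lambda$. The orbit $p_k=z_1^k$ in $\mathbb C\cong\mr^2$, with $\sigma_k=0$ and $\psi_k=\phi_k=0$, shows that $\Lambda\ge|z_1|^2>0$.

Let $N_\lambda(\Gamma)=\sum_{n\ge0}\lambda^{-n}\nu(T^n\Gamma)$. Suppose that $N_\Lambda\le B\nu$ on $\mathcal K$ for a finite $B>1$. Then
\[
N_\Lambda(T\Gamma)=\Lambda\big(N_\Lambda(\Gamma)-\nu(\Gamma)\big)\le\Lambda(1-1/B)N_\Lambda(\Gamma).
\]
This gives $m_n\le B\Lambda^n(1-1/B)^n$, contrary to the definition of $\Lambda$. By monotone convergence, there are thus $\lambda_j>\Lambda$ with $\lambda_j\to\Lambda$ and $\Gamma_j\in\mathcal K_1$ such that $N_j:=N_{\lambda_j}(\Gamma_j)\to\infty$. The arrays $\Gamma_j'=N_j^{-1}\sum_n\lambda_j^{-n}T^n\Gamma_j$ lie in $\mathcal K_1$ and satisfy
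\[
T\Gamma_j'=\lambda_j(\Gamma_j'-\Gamma_j/N_j).
\]
Any limit point is the array of a self-similar orbit with factor $\Lambda$.

\medskip\noindent\textbf{(2)} \emph{Upper bounds.}
Extend this orbit to the past by zeros, and form \eqref{eq:lyap} with an admissible $\lambda$. Lemma~\ref{lem:pivot} gives $\mathcal E(k)\le\lambda^k\mathcal E(0)$. The proofs of \eqref{eq:coercive} and \eqref{eq:recursion} apply unchanged for $k\ge1$ and yield $\|p_k\|^2=O(\lambda^k)$. Hence $\Lambda\le\bar\lambda<1$, and the orbit is bounded.

For any run of FISTA, $\|y_k\|^2\le5(\|p_{k-1}\|^2+\|p_{k-2}\|^2)\le10\,m_k\|x_0\|^2/(1-q)^2$. Lemma~\ref{lem:bt} with $x=0$ gives $\Phi(x_{k+1})-\Phi^\star\le\|y_k\|^2/(2s)$ and $s\|G_s(y_k)\|\le2\|y_k\|$. Since $\frac\mu2\|x_0\|^2\le\Phi(x_0)-\Phi^\star$, both $V_{k+1}$ and $V'_k$ are $O(m_k)$.

\medskip\noindent\textbf{(3)} \emph{Lower bounds.}
We must make the self-similar orbit start from rest. Replace $p_{-2}$ by $p_{-1}$. This changes only $y_0,u_0,r_0$. So \eqref{eq:interp} can fail only when exactly one of $i,j$ is $0$, and the violations are uniformly bounded.

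To repair them, take the scalar run with $\tilde f(y)=\frac\ell4y^2$, $\psi(p)=\frac72p^2$ and $y_0=1$. There $p_k=\frac18(1-\frac\ell2)y_k$ for $k\ge0$. Hence $-1\le y_1\le\frac14$, and $|y_k|\le\frac18(2|y_{k-1}|+|y_{k-2}|)\le\frac38$ for $k\ge2$. This run satisfies \eqref{eq:interp} with the slacks $\frac72(p_i-p_j)^2$ and $\frac\ell8(y_i-y_j)^2$. These are bounded away from zero when exactly one of $i,j$ is $0$.

Slacks add under orthogonal direct sums. The direct sum of the modified sequence with a large multiple of the scalar run is therefore a bounded orbit with $p_{-2}=p_{-1}$ and $\|p_k\|^2\ge c'\Lambda^k$, where $c'>0$. Apply Lemma~\ref{lem:realize}. On the resulting problem, by \eqref{eq:gap} and \eqref{eq:nonexp},
\[
\Phi(x_N)-\Phi^\star\ge\frac\mu2(1-q)^2\|p_{N-1}\|^2,\qquad s\|G_s(y_N)\|\ge\|y_N\|-(1-q)\|p_N\|\ge q\|p_N\| .
\]
Thus $\min\{V_N,V_N'\}\ge c\Lambda^N$, and the theorem holds with $R=\Lambda$.
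\end{proof}

The lower bound $|z_1|^2$ is the factor of FISTA on $\frac\mu2x^2$. We now decide when it is exact in the range $0\le\beta<\beta_0$, where the roots are real and distinct. Put $\tau=z_2/z_1$ and
\[
\Xi(\beta)=\frac1{1-z_1}-\frac{1+\tau}{2(1-\tau)}-\frac\ell4(1-\tau).
\]
The sum of the two subtracted terms increases with $\tau$, so $\Xi$ is strictly decreasing. Also $\Xi(0)\ge1/q-3/4>0$, and $\Xi\to-\infty$ as $\beta\uparrow\beta_0$. Let $\beta_c\in(0,\beta_0)$ be its unique zero.

\begin{theorem}\label{thm:closed}
If $0\le\beta\le\beta_c$, then $R=z_1^2$, and \eqref{eq:obj} and \eqref{eq:grad} hold with $\lambda=z_1^2$. If $\beta_c<\beta<\beta_0$, then $R>z_1^2$. At $\beta=\beta_c$ we have $R\le1/(1+\sqrt{2q})$.
\end{theorem}

\begin{proof}
\textbf{(1)} \emph{Up to the threshold.}
Let $\beta<\beta_c$, and first take $\rho=z_1$. Then $D=(1-e^{-i\omega})(1-\tau e^{-i\omega})$. In \eqref{eq:H} we have $H_0=0$, $H_1=2(1-\tau)-(1-\rho)(1+\tau)$ and $H_2=2\tau$. So $F_\ell=tQ_\ell(t)$, where
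\[
Q_\ell(t)=4(1-\rho+\rho t)(H_1+2\tau t)-2\ell\big((1-\tau)^2+2\tau t\big)\big((1-\rho)^2+2\rho t\big).
\]
Here $Q_\ell(0)=8(1-\rho)^2(1-\tau)\,\Xi(\beta)>0$. Hence $H_1>0$, and $Q_0$ is increasing on $[0,2]$. The polynomial $Q_1$ is affine, with $Q_1(2)=2(1+\rho)^2(1-\tau^2)>0$. If $Q_1(0)>0$, then $Q_\ell\ge Q_1>0$ on $[0,2]$. Otherwise $Q_1$ is increasing, and so is $Q_\ell=\ell Q_1+(1-\ell)Q_0$. In both cases $Q_\ell>0$ on $[0,2]$. Since $|W|^2=O(t)$, there is $c>0$ with
\[
\re(1-z)\,\re(1/W)=\frac\ell4+\frac{F_\ell}{4|W|^2}\ge\frac\ell4+c\qquad(|z|=z_1,\ z\ne z_1).
\]

Now write
\[
\frac1W=\frac{z^2}{(1-z)(z-z_1)(z-z_2)}=B\,\frac{z+z_1}{z-z_1}+U(z),
\]
where $B>0$ and $U$ is continuous near the circle $|z|=z_1$. The real part of the first term is zero on this circle and positive outside it. So $\re(1-z)\re U\ge\ell/4+c$ on the circle, and $\re(1-z)\re(1/W)\ge\ell/4$ on all slightly larger circles. Thus $\bar\lambda=z_1^2$, and Theorems~\ref{thm:upper} and~\ref{thm:exact} give the claim.

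For a fixed problem and a fixed $k$, both sides of \eqref{eq:obj} and \eqref{eq:grad} with $\lambda=z_1^2$ are continuous in $\beta$. So the claim extends to $\beta=\beta_c$.

\medskip\noindent\textbf{(2)} \emph{Beyond the threshold.}
Let $\beta_c<\beta<\beta_0$, and put
\[
\kappa=\frac{\tau}{1-\tau}-\frac12+\frac\ell4(1-\tau),\qquad \kappa_*=\frac{z_1}{1-z_1},\qquad\text{so that}\quad\kappa-\kappa_*=-\Xi(\beta)>0 .
\]
For small $\omega>0$, let $\rho=z_1+\omega^3$ and $z=\rho e^{i\omega}$. In $\mathbb C\cong\mr^2$ take
\[
p_k=z^k,\qquad \sigma_k=\frac\ell2(1-\tau)\,\omega\Big[\Big(\kappa-\frac{1-\tau}2\Big)\omega-i\Big]z^k .
\]
Taylor expansion gives $-D(z)=(1-\tau)\omega\big[(\frac\tau{1-\tau}-\frac12)\omega-i+O(\omega^2)\big]$. By \eqref{eq:linear}, $r_k/p_k=1-\frac i2(1-\tau)\omega+O(\omega^2)$, and
\[
\frac{u_k}{p_k}=\Big(1-\frac\ell2\Big)(1-\tau)\omega\big[\kappa\omega-i+O(\omega^2)\big],\qquad
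\frac{\sigma_k}{r_k}=\frac\ell2(1-\tau)\omega\big[\kappa\omega-i+O(\omega^2)\big].
\]
Each ratio is a positive multiple of a number $\zeta=\kappa'-i/\omega$, where $\kappa'$ is real and tends to $\kappa$ as $\omega\to0$. After a rotation and a scaling, both families in \eqref{eq:interp} thus concern points $z^k$ with slopes $\zeta z^k$.

Assign to these points the values $v\lambda^k$, with $v=(\kappa+\kappa_*)/2$. The inequalities between indices at distance $n\ge1$ become
\[
\re\big[\bar\zeta(1-z^n)\big]-v(1-\lambda^n)\ge0,\qquad v(1-\lambda^n)-\re(\zeta z^n)+\kappa'\lambda^n\ge0 .
\]
As $\omega\to0$, we have $\rho^n(\kappa'\cos n\omega\pm\omega^{-1}\sin n\omega)\to z_1^n(\kappa\pm n)$. The convergence is uniform in $n$, since these terms are dominated by $(\kappa'+n)\rho^n$. So the two left-hand sides converge uniformly to
\[
\frac{\kappa-\kappa_*}2(1-z_1^n)^2+z_1^n\big[n-\kappa_*(1-z_1^n)\big],\qquad
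\frac{\kappa-\kappa_*}2(1-z_1^n)^2+\big[\kappa_*(1-z_1^n)-nz_1^n\big].
\]
The brackets are nonnegative because $\kappa_*(1-z_1^n)=z_1+\dots+z_1^n$. Both limits are therefore bounded away from zero, and all the inequalities hold for small $\omega$. Those involving $\star$ follow by sending one index to infinity. We have built a self-similar orbit with factor $\rho^2>z_1^2$.

\medskip\noindent\textbf{(3)} \emph{The value at the threshold.}
By continuity, some $\beta'\in(0,\beta_0)$ has $\tau=z_1$. There $\Xi=\frac12-\frac\ell4(1-z_1)>0$, so $\beta'<\beta_c$. At $\beta'$ we have $q=(1-z_1)(1-z_1^2)$, and thus $(1-z_1^2)^2=q(1+z_1)\ge2qz_1^4$. This means $z_1^2\le1/(1+\sqrt{2q})$. The root $z_1$ is smaller still at $\beta_c$.
\end{proof}

\begin{remark}\label{rem:smooth}
Let $s=1/L$, so that $\ell=1$. Problems with $g=0$ give orbits with $u_k=0$, $\psi_k=0$ and $r_k=p_k$. Exchanging $(u_k,\psi_k)$ with $(\sigma_k,\phi_k)$ matches these with the orbits that have $\sigma_k=0$ and $\phi_k=0$. The latter are orbits for every value of $\ell$. By the proof of Theorem~\ref{thm:exact}, the worst-case factor over smooth problems is thus at most the value of $R$ at $\ell=\frac12$, with the same $q$ and $\beta$.

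The threshold $\beta_c=\beta_c(\ell)$ is strictly decreasing in $\ell$. For $\beta_c(1)<\beta\le\beta_c(\frac12)$, the smooth factor is therefore $z_1^2$, while the composite factor is strictly larger. So, for every condition number, there are momenta at which the composite rate differs from the smooth one.
\end{remark}

\section{The rate of FISTA on ill-conditioned problems}\label{sec:expansion}

The coefficients of \cite{LSY} and of Nesterov both exceed $\beta_c$. The next theorem covers them.

\begin{theorem}\label{thm:expansion}
Let $I\subset(0,3/\sqrt2)$ be compact. There are constants $c_I,C_I,q_I>0$ such that, for all $\theta\in I$, $0<q\le q_I$ and $\ell\in(0,1]$, the worst-case factor for $\beta=1/(1+\theta\sqrt q)$ satisfies
\[
c_I\,q^{7/8}\le1-\frac{2\theta}3\,q^{1/2}-\frac29\sqrt{\frac{2\theta(9-2\theta^2)}3}\;q^{3/4}-R\le C_I\,q^{7/8}.
\]
\end{theorem}

\begin{proof}
Put $\eps=q^{1/2}$ and $\delta=q^{1/8}$, and define
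\[
h=\frac\theta3\Big(1-\frac{2\theta^2}9\Big)>0,\qquad \xi_*=\sqrt{h/2},\qquad \gamma_*=4\xi_*,\qquad \omega_0=\sqrt{2\xi_*}\,\eps^{3/4}.
\]
We write $X\asymp Y$ if $X/Y$ lies between two positive constants. Thus $\eps\asymp\delta\omega_0$. Parametrize the radius by $\gamma\in[0,2\gamma_*]$:
\begin{equation}\label{eq:param}
\rho=1-\frac\theta3\eps-\frac\gamma6\eps^{3/2},\qquad\text{so that}\quad\lambda=1-\frac{2\theta}3\eps-\frac\gamma3\eps^{3/2}+O(\eps^2).
\end{equation}
The coefficient of $q^{3/4}$ in the theorem is $-\gamma_*/3$. So we must show that $\lambda=R$ corresponds to a parameter $\gamma_R$ with $\gamma_R-\gamma_*\asymp\delta$. All constants below depend only on $I$, and $\eps$ is small.

We have $b=1-\theta\eps+O(\eps^2)$, $a=1+b-\eps^2$ and $\lambda D(\rho)=(1-\rho)(b-\rho)+\rho\eps^2$. Substituting into \eqref{eq:H} gives
\[
H_0=h\eps^3+O(\eps^{7/2}),\qquad H_1=-\gamma\eps^{3/2}+O(\eps^2),\qquad H_2=2+O(\eps).
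\]
With $\xi=t/\eps^{3/2}$, it follows that on the whole circle
\begin{equation}\label{eq:ReW}
\begin{gathered}
\re W=\eps^3\big[P(\xi)+O(\delta^2)(1+\xi^2)\big],\\
P(\xi):=h-\gamma\xi+2\xi^2=2(\xi-\xi_*)^2+(\gamma_*-\gamma)\xi .
\end{gathered}
\end{equation}
We also record that
\begin{equation}\label{eq:zD}
-zD(z)=a-z-b/z=A_0+A_1t-iA_2\sin\omega ,
\end{equation}
where $A_0=-\rho D(\rho)=O(\eps^2)$, $A_1=\rho+b/\rho=2+O(\eps)$ and $A_2=\rho-b/\rho=O(\eps)$.

\medskip\noindent\textbf{Step 1:} $\gamma_R\ge\gamma_*-O(\delta^2)$.
Since $D(\rho)>0$ and $\lambda>b$, we have $\rho>|z_1|$. In \eqref{eq:J} the constant term is positive, and $\lambda^2-b(a-\lambda)=O(\eps^{3/2})$. So $J\ge-C\eps^{3/2}t$. Moreover $|1-z|^2=O(\eps^2+t)$ and $1-\lambda\asymp\eps$. The last expression in \eqref{eq:F1} now gives
\begin{equation}\label{eq:F1low}
\frac{F_1}{2(1-\lambda)\eps^3}\ge P(\xi)-C\delta^2(1+\xi^2).
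\end{equation}
If $\gamma=(1-C'\delta^2)\gamma_*$, then $P(\xi)\ge C'\delta^2(h+2\xi^2)$. For a large constant $C'$, the corresponding $\lambda$ is admissible, and hence $R\le\lambda$.

\medskip\noindent\textbf{Step 2:} $\gamma_R\le\gamma_*+O(\delta)$.
We build an orbit from spirals whose frequencies concentrate near $\omega_0$. Let $Z$ be a standard Gaussian variable. Put $\omega=\omega_0(1+vZ)$ with $v^2=B\delta$, where the constant $B\ge1$ is chosen below. Work in the real Hilbert space of square-integrable complex random variables, and take
\[
p_k=z^k,\qquad \sigma_k=0,\qquad \phi_k=0,\qquad \psi_k=\ip{u_k}{p_k}.
\]
Then $u_k=-D(z)z^k$ and $\ip{u_j}{p_i}=\lambda^iK(j-i)$, where $K(n)=\mathbb E\re[-D(z)z^n]$. These data form a self-similar orbit with factor $\lambda$ as soon as
\begin{equation}\label{eq:Kmax}
K(0)\ge0\qquad\text{and}\qquad K(n)\le K(0)\quad\text{for all }n\in\mathbb Z .
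\end{equation}
Write $n=m+1$ and $\vartheta=m\omega_0$.

\emph{Large lags.} We have $\mathbb E\cos m\omega=\chi(\vartheta)$, where $\chi(\vartheta)=e^{-v^2\vartheta^2/2}\cos\vartheta$. Hence
\[
K(m+1)=\rho^m\big[a\chi(\vartheta)-\rho\chi(\vartheta+\omega_0)-(b/\rho)\chi(\vartheta-\omega_0)\big].
\]
For $v\le\frac12$, the function $\chi$ and its first three derivatives are bounded on $[\vartheta-1,\vartheta+1]$ by an absolute constant times $e^{-v^2\vartheta^2/4}$. Taylor's formula and the estimates for $A_0,A_1,A_2$ give
\[
K(m+1)=\omega_0^2\rho^m\big[-\chi''(\vartheta)+O(\delta)e^{-v^2\vartheta^2/4}\big].
\]
Furthermore, $\rho^m\le e^{C\delta|\vartheta|}$, $-\chi''(0)=1+v^2$, and
\[
|\chi''(\vartheta)|\le(1+v^2+v^4\vartheta^2)e^{-v^2\vartheta^2/2}\le(1+v^2)e^{-v^2\vartheta^2/4}.
\]
So $K(1)>0$, and there is a constant $C_1\ge1$, independent of $B$, such that
\[
K(m+1)\le K(1)\exp\big(C_1\delta(1+|\vartheta|)-B\delta\vartheta^2/4\big).
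\]
Fix $B=8C_1$. Then $K(m+1)\le K(1)$ whenever $|\vartheta|\ge1$.

\emph{Choice of $\gamma$.} We have $\mathbb E\xi=\xi_*+O(\delta)$ and $\mathbb E\xi^2=\xi_*^2+O(\delta)$. By \eqref{eq:ReW},
\[
K(1)-K(0)=\mathbb E\re W=\eps^3\big[(\gamma_*-\gamma)\xi_*+O(\delta)\big].
\]
By the intermediate value theorem, $K(1)=K(0)$ for some $\gamma=\gamma_*+O(\delta)$. Fix this $\gamma$.

\emph{Small lags.} As $\eps\to0$, we have $(a-z-b/z)/\omega_0^2\to1$ by \eqref{eq:zD}. Likewise $(z-2+1/z)/\omega_0^2\to-1$, and $z^m-e^{i\vartheta}\to0$ uniformly for $|\vartheta|\le1$. All three limits hold in $L^3$. By H\"older's inequality, for $|\vartheta|\le1$,
\begin{align*}
K(m+2)-2K(m+1)+K(m)&=\mathbb E\re\big[(a-z-b/z)(z-2+1/z)z^m\big]\\
&=-\omega_0^4\big(\cos\vartheta+o(1)\big)<0 .
\end{align*}
So $K$ is concave on this range of lags. As $K(0)=K(1)$, its maximum there is $K(0)$. This proves \eqref{eq:Kmax}, and Theorem~\ref{thm:exact} gives $R\ge\lambda$.

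\medskip\noindent\textbf{Step 3:} $\gamma_R>\gamma_*+c_0\delta$ for a constant $c_0>0$.
Take $\lambda=R$. By Steps 1 and 2, $\gamma=\gamma_R$ lies in $[0,2\gamma_*]$. Suppose that $\gamma\le\gamma_*+c_0\delta$. We add to the multiplier a term whose lag is one period of the critical spiral:
\[
M=1-\lambda/z+\eta Y,\qquad Y=\lambda^n-z^n,\qquad n=\lfloor2\pi/\omega_0\rfloor,\qquad \eta=c_1\eps^{3/2}.
\]
The constants $c_0,c_1\in(0,1]$ are chosen below. Since $|Y|\le2$, we have $\re M>0$ on the circle. We claim that $F^M_1>0$ there. By symmetry, assume $0\le\omega\le\pi$.

By \eqref{eq:zD}, $|D|=O(\eps^2+t)=O(\eps^{3/2}(1+\xi))$. Also $\re(1-z)=\frac12(1-\lambda)+O(\eps^2+t)$ and $\re W=O(\eps^3(1+\xi^2))$. Expanding $F_1^M$ in $\eta$ therefore gives
\[
F_1^M=F_1+2(1-\lambda)\eta\re(Y\overline D)+O\big(\eps^{9/2}(1+\xi^2)\big).
\]
Together with \eqref{eq:F1low}, this yields
\begin{equation}\label{eq:FM}
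\frac{F_1^M}{2(1-\lambda)\eps^3}\ge2(\xi-\xi_*)^2-c_0\delta\xi-C\delta^2(1+\xi^2)+c_1\eps^{-3/2}\re(Y\overline D).
\end{equation}
If $|\xi-\xi_*|\ge\xi_*/2$, the first term is at least a constant times $1+\xi^2$, and the last is $O(c_1(1+\xi))$. The right-hand side is then positive for small $c_1$.

If $|\xi-\xi_*|<\xi_*/2$, then $\omega\asymp\omega_0$, and \eqref{eq:zD} gives $D=-2t(1+O(\delta))$. Write $Y=\rho^n(\rho^n-e^{i\alpha})$ with $\alpha=n\omega-2\pi$. Here $1-\rho^n\asymp\delta$ and $\alpha=O(|\xi-\xi_*|+\omega_0)$. Consequently, for a constant $c_2>0$,
\[
\re(Y\overline D)\ge2t\Big[\rho^n(1-\rho^n)-\frac{\alpha^2}2-C\delta(\delta+|\alpha|)\Big]\ge\eps^{3/2}\big[c_2\delta-C'(\xi-\xi_*)^2\big].
\]
Choose $c_1$ so small that also $c_1C'\le2$, and then $c_0\le c_1c_2/(3\xi_*)$. The right-hand side of \eqref{eq:FM} is then at least $\frac12c_1c_2\delta-O(\delta^2)>0$. This proves the claim, and so $F_\ell^M\ge F_1^M>0$.

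By Theorem~\ref{thm:exact}, there is a self-similar orbit with factor $\lambda$. For $k\ge1$,
\[
(Mp)_k=\lambda(p_k-p_{k-1})+\eta(p_k-p_{k+n})+\big(1-\lambda-\eta(1-\lambda^n)\big)p_k ,
\]
and the three coefficients are nonnegative. By \eqref{eq:interp} and self-similarity,
\[
\ip{u_k}{(Mp)_k}\ge\psi_k-\lambda\psi_{k-1}+\eta(\lambda^n\psi_k-\psi_{k+n})=0 .
\]
The same holds for $\ip{\sigma_k}{(Mr)_k}$, so $S_k^M\ge0$.

Now set $(p_k,\sigma_k)$ to zero outside $0\le k\le N$. This leaves $S^M_k$ unchanged for $3\le k\le N-n$ and makes it vanish for $k<0$ and $k>N+2$. At most $n+5$ other terms $\lambda^{-k}S_k^M$ remain, and by self-similarity they are bounded independently of $N$. So $\sum_k\lambda^{-k}S_k^M$ is bounded below as $N\to\infty$. On the other hand, $\lambda^{-k}\|p_k\|^2$ is a positive constant for $0\le k\le N$, so Lemma~\ref{lem:parseval} forces this sum to tend to $-\infty$. This contradiction completes the proof.
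\end{proof}

We close the section with the consequences for the choice of momentum.

\begin{corollary}\label{cor:best}
For $\beta=1/(1+2\sqrt q)$, and also for $\beta=\beta_0$,
\[
R=1-\frac43\,q^{1/2}-\frac4{9\sqrt3}\,q^{3/4}-\Theta(q^{7/8})\qquad(q\to0).
\]
In particular, the constant $\frac43$ cannot be increased in either bound of Corollary~\ref{cor:43}, even if the prefactors may depend arbitrarily on $\mu$, $L$ and $s$. Furthermore,
\[
\inf_{0\le\beta<1}R=1-\sqrt{2q}+o(\sqrt q).
\]
\end{corollary}

\begin{proof}
The expansion is Theorem~\ref{thm:expansion} with $\theta=2$ and with $\theta=2/(1-\sqrt q)$. A bound with a constant $c>\frac43$ would give $R\le1/(1+c\sqrt q)$, which is false for small $q$.

The upper bound on the infimum is in Theorem~\ref{thm:closed}. For the lower bound, fix $\theta_1\in(2,3/\sqrt2)$ and write $\beta=1/(1+\theta\sqrt q)$ with $\theta\in(0,\infty]$.
\begin{itemize}
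\item If $\theta\le1$, then $R\ge|z_1|^2\ge b\ge1-\sqrt q$.
\item If $1\le\theta\le\theta_1$, Theorem~\ref{thm:expansion} gives $R\ge1-\frac23\theta_1\sqrt q-O(q^{3/4})$.
\item If $\theta\ge\theta_1$, the roots are real for small $q$, and $z_1$ is at least its value at $\theta_1$. So $R\ge1-\big(\theta_1-\sqrt{\theta_1^2-4}\big)\sqrt q-O(q)$.
\end{itemize}
The coefficients of $\sqrt q$ in the last two cases both tend to $-\sqrt2$ as $\theta_1\uparrow3/\sqrt2$.
\end{proof}

\begin{remark}
The orbit of Step 2 has $\sigma_k=0$ and $\phi_k=0$. For such an orbit, the scalar run in part (3) of the proof of Theorem~\ref{thm:exact} can be taken with $\tilde f=0$. The hard problems then consist of $f=\frac\mu2\|\cdot\|^2$ and a polyhedral $g$. The exchange in Remark~\ref{rem:smooth} turns them into smooth problems with $s=1/L$. Theorem~\ref{thm:expansion} therefore holds for the smooth class as well, where it refines \cite[Corollary 4.3]{PS}.
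\end{remark}

\section{Conclusion and discussion}\label{sec:conclusion}

The best constant in the linear convergence theorem of \cite{LSY} is $\frac43$, for both the objective value and the squared proximal subgradient norm. Lowering the momentum to $\beta_c$ raises it to $\sqrt2$, and no constant momentum does better. The exact factor has a closed form for $\beta\le\beta_c$. For the usual momenta, the factor $\bar\lambda$ of our nonasymptotic bounds is within $O(q^{7/8})$ of the exact one.

Three questions remain open. First, we have determined the order and sign of the third correction in Theorem~\ref{thm:expansion}, but not its coefficient. Second, our lower bounds let the dimension grow with the number of iterations, as suits dimension-free bounds such as \eqref{eq:lsy}. We do not know the worst case in a fixed dimension. Third, our hard regularizers are general polyhedral functions, and FISTA may be faster when $g$ is a multiple of the $\ell_1$ norm and $f$ is quadratic.

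\end{document}
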